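# A nondegenerate exact duality theory for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramana's extended dual removes the duality gap of a semidefinite program (SDP) at polynomial cost, but it is itself a degenerate program. We associate with every SDP a new SDP of polynomial size, together with its ordinary Lagrangian dual. Their coefficients are affine functions of the given data and of one scalar τ. For rational data we take τ = 1/2, and the size is polynomial in the dimensions and the bitlength. For real data the size is polynomial in the dimensions alone, and τ > 0 must lie below a threshold that depends on the instance. No constraint qualification is assumed. The pair has three features.

(i) Both programs have exactly the optimal value of the given SDP, finite or infinite.

(ii) If this value is finite, both are strictly feasible and have unique optimal solutions, and these solutions are strictly complementary.

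(iii) If it is infinite, this is certified by a classical Farkas ray.

We also show that the dependence on the bitlength or on τ cannot be dropped. The polynomial has large degree, and no bound on condition numbers is claimed.

*Keywords:* Semidefinite programming; Strong duality; Strict complementarity; Nondegeneracy; Theorems of the alternative

## 1. Introduction

### 1.1. Problem of interest

Let $Q_0,\dots,Q_m$ be real symmetric $n\times n$ matrices, and put $Q(x)=Q_0-\sum_i x_iQ_i$. The program to be dualized is

$$\sup\{c^Tx \mid Q(x)\succeq0\}.\tag{P}$$

The programs that we construct may also contain linear equations. Writing $Q^*(U)=(Q_i\bullet U)_{i\ge1}$, such a program and its Lagrangian dual are

$$\sup\{c^Tx\mid Q(x)\succeq0,\ Ax=b\},\tag{S}$$

$$\inf\{Q_0\bullet U+b^T\omega\mid Q^*(U)+A^T\omega=c,\ U\succeq0\}.\tag{S*}$$

**Definition 1.** The program (S) is *regular* if (S) has exactly one optimal solution $x^*$, (S\*) has exactly one optimal solution $(U^*,\omega^*)$, and

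$$Q(x^*)U^*=0,\qquad Q(x^*)+U^*\succ0.$$

We ask whether an arbitrary program (P) has an exact dual of polynomial size that belongs to a regular pair.

### 1.2. On degeneracy in semidefinite programming

Regularity combines the standard hypotheses of the subject. It implies Slater's condition on both sides (Proposition 4). It also implies primal and dual nondegeneracy in the sense of Alizadeh, Haeberly and Overton [1], and nonsingularity of the optimality equations [2].

Every solvable linear program has a strictly complementary pair of solutions, by the theorem of Goldman and Tucker [7]. An SDP need not have one, even if it and its dual are strictly feasible. Pataki [17] gives a normal form for such programs.

Strict complementarity and nondegeneracy hold generically [1], but perturbing the data changes the optimal value. The difficulty is to obtain regularity while keeping that value exactly.

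### 1.3. Notation

We write $\mathcal S_k$ for the symmetric $k\times k$ matrices, $\bullet$ for the entrywise inner product, $|\cdot|$ for the associated norm, and $\oplus$ for the direct sum. LMI stands for linear matrix inequality. Linear equations and several LMIs can be combined into one LMI.

The optimal value of a program is denoted by val, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. An *improving ray* is a solution of the homogeneous constraints along which the objective strictly improves.

Let $a$ be the vector of all entries of $Q_0,\dots,Q_m,c$. Let $\ell$ be a positive integer and $\tau\in(0,\frac12]$ a scalar. An LMI, program or polynomial system is *explicit* if

- its shape depends only on $m,n,\ell$;
- its coefficients are rational affine functions of $(a,\tau)$;
- these functions can be written down from $m,n,\ell$ in time polynomial in $m,n,\ell$.

### 1.4. On the existing exact duality theories

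We use the following result of Ramana [19, Theorems 6 and 19]. Its constructions involve neither $\ell$ nor $\tau$.

**Proposition 2** (Ramana). *There is an explicit minimization SDP, called* (ELSD), *with the following property. If* (P) *is feasible, then* (ELSD) *is feasible exactly when* val(P) *is finite, and in that case its minimum is attained and equals* val(P). *Moreover, for each explicit LMI there is an explicit LMI that is feasible exactly when the first is infeasible.*

Ramana, Tunçel and Wolkowicz [20] related (ELSD) to facial reduction. Other exact duals are due to Klep and Schweighofer [9], to Liu and Pataki [12] and, for second-order cones, to Hu [8]. These results give a zero gap and attainment on the dual side, but not regularity. Indeed, Pataki [16] shows, for programs in equality form, that Ramana's dual can be strictly feasible only if zero is the sole primal feasible matrix.

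Ramana [19, Section 5] points out that his duality is not symmetric. He also reports a result with Freund that the Lagrangian dual of (ELSD) has the same value as (P).

Three other results are close to our question.

- Lourenço, Muramatsu and Tsuchiya [13] solve any SDP by a sequence of calls to an oracle for primal and dual strictly feasible programs. Later calls depend on the exact answers to earlier ones.
- Meiburg [14, Proposition 1] shows that general and strict rational semidefinite feasibility are equivalent under polynomial many-one reductions. This concerns the answer to a decision problem.
- Kolmogorov, Naldi and Zapata [10] start from a sufficiently accurate approximation to a solution of maximum rank. They construct polynomial equations that have an exact feasible solution as an isolated real zero.

### 1.5. The proposed dual

We work under either of two hypotheses.

**(A)** The entries of $a$ are rational, of bitlength at most $\ell$, and $\tau=\frac12$.

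**(B)** The entries of $a$ are real, $\ell=1$, and $\tau>0$ is sufficiently small, depending on $a$.

**Theorem 3** (Regular Duality Theorem). *There is an explicit program* (RP) *of the form* (S) *such that, under* (A) *or* (B), *the following hold for* (RP) *and its Lagrangian dual* (RD).

(i) (Exactness) $\operatorname{val}(\mathrm{RP})=\operatorname{val}(\mathrm{RD})=\operatorname{val}(\mathrm P)$ *in* $[-\infty,+\infty]$.

(ii) (Regularity) *If* val(P) *is finite, then* (RP) *is regular. Thus both programs are strictly feasible, both attain their optimum at a unique point, and strict complementarity holds.*

(iii) (Recovery) *If* val(P) *is finite, then certain entries of the optimal solution of* (RD), *at positions fixed in advance, form an optimal solution of* (ELSD). *Other such entries tell whether* (P) *attains its optimum and, if it does, give an optimal solution of* (P).

(iv) (Rays) *If* (P) *is unbounded, then* (RP) *is feasible and has an improving ray. If* (P) *is infeasible, then* (RD) *is feasible and has an improving ray.*

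Parts (i) and (ii) give (RD) all four properties in Ramana's duality theorem: weak duality, the boundedness criterion, zero gap and dual attainment. What is added is regularity, within a symmetric Lagrangian pair. The price is the dependence on $\ell$ or $\tau$, which Proposition 17 shows to be necessary.

## 2. Derivation of the dual

### 2.1. A brief sketch

By Proposition 2, it is enough to select one exact point of a given spectrahedron by means of a regular program.

In Section 2.3 we describe such a point through equations with an injective Jacobian. Which equations are needed depends on the asymptotics of a central curve, and we do not know how to determine these in polynomial time. In Section 2.4 we therefore build the choice of equations into one fixed polynomial system.

In Section 2.5 we show that this system has sum-of-squares certificates of a constant degree. The corresponding SDP has many optimal solutions. In Section 2.6 an auxiliary program selects one of them without disturbing the optimal value.

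Several devices are borrowed. Repeated squaring and doubly exponential bounds appear in [18,19], and the simulation of arithmetic circuits by SDPs in [22]. The moment and sum-of-squares programs are those of Lasserre [11]. Their finite convergence on finite real varieties is due to Nie [15]; we need a degree that is independent of the instance.

### 2.2. Some useful facts

During the construction we allow *block programs*, in which $Q(x)$ and $U$ are restricted to the same block diagonal pattern. Definition 1 applies to them unchanged.

A *marking* of a regular program is an index set $J$ such that $|J|=\operatorname{rank}Q(x^*)$ and the principal submatrix $Q(x^*)_{JJ}$ is nonsingular. For an explicit marked program, $J$ is written down with the program and does not depend on the data.

We use three operations.

- The *reversal* $S^\vee$ is (S\*) with its objective negated, regarded as a maximization program in $(U,\omega)$.
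- The program $S^+$ maximizes $c^Tx$ subject to $sQ_0-\sum x_iQ_i\succeq0$, $Ax=sb$ and $s\ge1$.
- *Merging along $J$* puts a new free variable, of zero cost, in each symmetric pair of positions outside the diagonal blocks and outside $J\times J$. The result is regarded as a program with a single block.

**Proposition 4.**

(i) *Direct sums and reversals of regular marked programs are regular and marked. Values are added and negated, respectively.*

(ii) *A regular program and its dual are strictly feasible.*

(iii) *Let $S$ be regular and marked. If its value is $-1$, then $S^+$ is regular and marked, with value $-1$. If its value is $1$, then $S^+$ is feasible and has an improving ray.*

(iv) *Merging preserves primal and dual values, feasibility and the existence of improving rays. Merging along a marking preserves regularity.*

**Proof.** (i) Direct sums are clear. The dual of $S^\vee$ is $S$, up to signs. A set $J$ is a marking exactly when the range of $Q(x^*)$ projects isomorphically onto the coordinates in $J$. Its orthogonal complement, the range of $U^*$, then projects isomorphically onto the coordinates in $J^c$. So $J^c$ marks $S^\vee$.

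(ii) Suppose (S) is not strictly feasible. Separation gives $0\ne U\succeq0$ and $\omega$ with $Q^*(U)+A^T\omega=0$ and $Q_0\bullet U+b^T\omega\le0$. Adding this pair to $(U^*,\omega^*)$ contradicts uniqueness. The same argument applies to $S^\vee$.

(iii) For fixed $s$, the optimum of $S^+$ is $s\operatorname{val}(S)$. If $\operatorname{val}(S)=1$, then $(x^*,1)$ is both a feasible point and an improving ray. If $\operatorname{val}(S)=-1$, it is the unique optimum. The dual is then (S\*) with the additional slack $-Q_0\bullet U-b^T\omega\ge0$, which equals $1$ at the optimum. The marking is unchanged.

(iv) In the merged dual, $U$ must vanish at the positions of the new variables. On either side, we pass between the two programs by extracting diagonal blocks or by extending with zeros. This proves the first assertion.

An optimal merged primal matrix has the same diagonal blocks as $Q(x^*)$. Being positive semidefinite, it has its range inside that of $Q(x^*)$. It is therefore determined by its $J\times J$ submatrix, which equals $Q(x^*)_{JJ}$. In the same way, an optimal merged dual matrix is determined by its $J^c\times J^c$ submatrix and equals $U^*$. □

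Call a first-order formula over $\mathbb R$ *short* if it has a bounded number of quantifier blocks, integer polynomials of bounded degree, and length polynomial in $m,n,\ell$. Such a formula can refer to $\tau^{2^j}$, for polynomially bounded $j$, through $j$ squarings.

**Lemma 5** (Small parameters). *Let $\Phi(a,\tau,s)$ be short. There is an integer $\kappa\ge1$, given by a polynomial in $\ell$ and the length of $\Phi$, with the following property under* (A) *or* (B). *If $\Phi(a,\tau,s)$ holds for all sufficiently small $s>0$, then it holds for $s=\tau^{2^\kappa}$.*

**Proof.** By quantifier elimination [4, Theorem 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on integer polynomials. Their degrees and coefficient bitlengths are at most some $D$, with $\log D$ polynomial in the length of $\Phi$. It suffices that each of them, as a polynomial in $s$, is identically zero or has no root in $(0,\tau^{2^\kappa}]$.

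Under (A), substitute $a$ and $\tau$, clear denominators, and apply Cauchy's root bound.

Under (B), substitute $a$. A resulting nonzero polynomial has the form $s^j(f_0(\tau)+sf_1(\tau,s))$ with $f_0\neq0$. For small $\tau$, the value $|f_0(\tau)|$ is at least a positive constant times $\tau^D$, while $f_1$ is bounded near the origin. So there is no root with $0<s\le\tau^{D+1}$. □

The lemma is used finitely often, so one threshold for $\tau$ serves throughout in case (B). All statements below about explicit objects are made under (A) or (B).

### 2.3. The central curve of a subspace

This subsection is auxiliary. Log-determinant curves leading to solutions of maximum rank are studied in [21]. For the Puiseux expansion of the central path see [3], and for its scaled block limits in a special case see [6]. We prove the statements in the form that we need.

Let $L\subseteq\mathcal S_k$ have basis $A_1,\dots,A_r$. For $0<\mu\le1$, let $X=X(\mu)$ minimize $\operatorname{Tr}X-\log\det X$ over the positive definite matrices in $\mu I+L$. The minimizer exists, and it is characterized by $X\succ0$ and

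$$X=\mu I+\sum_jx_jA_j,\qquad XY=I,\qquad A_j\bullet(Y-I)=0\quad(j=1,\dots,r).\tag{1}$$

Since $(X-\mu I)\bullet(Y-I)=0$, we have $\operatorname{Tr}X+\mu\operatorname{Tr}Y=k(1+\mu)$. Hence

$$\frac{\mu}{2k}I\preceq X\preceq2kI,\qquad |Y|\le\frac{2k}{\mu}.\tag{2}$$

Regard (1) as a square system in $x\in\mathbb R^r$ and $Y\in\mathbb R^{k\times k}$, with $X$ an abbreviation. Its Jacobian at the solution is nonsingular. Indeed, a kernel vector satisfies $dY=-Y\,dX\,Y$ and $dX\bullet dY=0$, which force $dX=0$.

The curve is semialgebraic, so it has a convergent expansion in powers of $\mu^{1/q}$. Take $q$ minimal. Multiplying $\mu^{1/q}$ by the $q$th roots of unity gives $q$ distinct nonsingular solutions of (1) over the field of complex Puiseux series. Bézout's theorem yields

$$q\le2^{k^2}.\tag{3}$$

Let $\mathbb F$ be the field of convergent real Laurent series in $\mu^{1/q}$.

Apply symmetric Gaussian elimination to $X$ over $\mathbb F$, always pivoting on a diagonal entry of least order in $\mu$. Relabel the indices in pivot order. We obtain $X=\Lambda D\Lambda^T$, with $D=\operatorname{Diag}(d_i)$ and $\Lambda$ unit lower triangular.

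The matrix $\Lambda$ is bounded as $\mu\to0$, because the $2\times2$ principal minors of each Schur complement are positive. Diagonal entries do not increase during elimination. Together with (2), this shows that the orders $h_i$ of the $d_i$ satisfy

$$0\le h_1\le\dots\le h_k\le1.$$

Group indices with equal $h_i$ into blocks, and let $\Lambda_{\rm d}$ be the block diagonal part of $\Lambda$. Put

$$N(\mu)=\Lambda_{\rm d}\Lambda^{-1},\qquad N_0=N(0),\qquad\Delta=\operatorname{Diag}(\mu^{h_i/2}).$$

**Lemma 6.** *The matrix $\hat X=\Delta^{-1}N_0XN_0^T\Delta^{-1}$ tends to a positive definite limit $\bar X$ as $\mu\to0$.*

**Proof.** Differentiating (1) gives $X'-I\in L$ and $YX'Y\in L^\perp$. Thus

$$|Y^{1/2}X'Y^{1/2}|^2=Y\bullet(Y^{1/2}X'Y^{1/2}),$$

and so $|Y^{1/2}X'Y^{1/2}|\le2k/\mu$ by (2). With $\Omega=\Lambda^{-1}\Lambda'$, the left side of this inequality equals

$$|D^{-1/2}(\Omega D+D'+D\Omega^T)D^{-1/2}|.$$

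As $\Omega$ is strictly lower triangular, $\Omega_{ij}=O(\mu^{(h_i-h_j)/2-1})$ for $i>j$.

Let $\Theta=\Lambda(0)^{-1}\Lambda$. We show by induction on $i-j\ge0$ that $\Theta_{ij}=O(\mu^{(h_i-h_j)/2})$. If $h_i=h_j$, this is boundedness. Otherwise

$$\Theta_{ij}'=\sum_{j<l\le i}\Theta_{il}\Omega_{lj}=O(\mu^{(h_i-h_j)/2-1}),$$

and we integrate from $\Theta_{ij}(0)=0$.

Hence $\Delta^{-1}\Theta\Delta$ is bounded, and it converges to a unit triangular matrix. The conclusion follows from

$$\hat X=\Lambda_{\rm d}(0)\,(\Delta^{-1}\Theta\Delta)\,(\Delta^{-1}D\Delta^{-1})\,(\Delta^{-1}\Theta\Delta)^T\Lambda_{\rm d}(0)^T.\qquad\square$$

Give the matrix position $(i,j)$ the *level* $(h_i+h_j)/2$. List the positions with $i\ge j$ in order of nonincreasing level. Let $R_1,\dots,R_r$ be the reduced echelon basis of $N_0LN_0^T$ for this order. Denote the pivot of $R_i$ by $\iota_i$, and its level by $\gamma_i$. Write

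$$R_i=\sum_j(T_0)_{ij}N_0A_jN_0^T.$$

Let $F(u)=0$ be the following equations, of degree at most three, in $u=(N,T)$:

- $N-I$ vanishes at every position $(i,j)$ with $h_i\le h_j$;
- for each $i$, the matrix $\sum_jT_{ij}NA_jN^T$ has entry $1$ at $\iota_i$, and entry $0$ at all earlier positions and at all other pivots.

They are satisfied by $u_0=(N_0,T_0)$.

**Lemma 7.** *The Jacobian $F'(u_0)$ is injective.*

**Proof.** Let $\bar R_i$ be the part of $R_i$ of level $\gamma_i$. The $\bar R_i$ are linearly independent, and $\mu^{\gamma_i}\Delta^{-1}R_i\Delta^{-1}\to\bar R_i$. So the subspaces $\Delta^{-1}N_0LN_0^T\Delta^{-1}$ converge to $\bar L=\operatorname{span}\{\bar R_i\}$. In particular, $\bar L$ contains the part of highest level of every element of $N_0LN_0^T$.

Scale the relations $X-\mu I\in L$ and $Y-I\in L^\perp$, and pass to the limit. By Lemma 6,

$$\bar X-P_1\in\bar L,\qquad\bar X^{-1}-P_0\in\bar L^\perp,\tag{4}$$

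where $P_1$ and $P_0$ are supported on the positions of level $1$ and level $0$, respectively.

Call a matrix $V$ *raising* if $V_{ij}=0$ whenever $h_i\le h_j$. We claim that a raising $V$ with $VR+RV^T\in\bar L$ for all $R\in\bar L$ is zero. The adjoint map $R\mapsto V^TR+RV$ preserves $\bar L^\perp$. Also $VP_1=0$ and $V^TP_0=0$. So (4) gives

$$0=(V\bar X+\bar XV^T)\bullet(V^T\bar X^{-1}+\bar X^{-1}V)=2|\bar X^{-1/2}V\bar X^{1/2}|^2+2\operatorname{Tr}V^2.$$

Since $V$ is nilpotent, the claim follows.

Now let $(dN,dT)$ lie in the kernel of $F'(u_0)$. Then $V=dN\,N_0^{-1}$ is raising. For each $i$, the matrix

$$VR_i+R_iV^T+\sum_jdT_{ij}\,N_0A_jN_0^T\tag{5}$$

vanishes at all pivots and at all levels above $\gamma_i$.

Suppose $V\ne0$. Let $s>0$ be the largest value of $(h_j-h_l)/2$ with $V_{jl}\neq0$, and let $\bar V$ retain the entries at which this value occurs. The last sum in (5) belongs to $N_0LN_0^T$ and vanishes above level $\gamma_i+s$. Its part of that level is $-(\bar V\bar R_i+\bar R_i\bar V^T)$, which therefore lies in $\bar L$. This holds for every $i$, so the claim gives $\bar V=0$, a contradiction.

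Thus $V=0$. The pivot entries of (5) then give $dT=0$. □

Let $\xi_i(\mu)$ be the entry of $N(\mu)X(\mu)N(\mu)^T$ at $\iota_i$, and set

$$X^\sharp(\mu)=\sum_{i:\gamma_i=0}\xi_i(\mu)\sum_j(T_0)_{ij}A_j.\tag{6}$$

**Lemma 8.** *For small $\mu$, both $X^\sharp(\mu)$ and its limit $X(0)$ are positive semidefinite elements of $L$ of maximum rank among such elements.*

**Proof.** Let $Z\in L$ be positive semidefinite. Then

$$\operatorname{Tr}Z=Z\bullet Y=(\Delta^{-1}N_0ZN_0^T\Delta^{-1})\bullet\hat X^{-1}.$$

Letting $\mu\to0$ shows that $N_0ZN_0^T$ is supported on the block $\{i\mid h_i=0\}$.

By Lemma 6, $N_0X(0)N_0^T$ is supported on this block and is positive definite there. The matrix $N_0X^\sharp N_0^T=\sum_{\gamma_i=0}\xi_iR_i$ is supported on the same block and converges to $N_0X(0)N_0^T$. So it too is positive definite there for small $\mu$. □

### 2.4. Polynomial systems that pin a point

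By a *system* we mean conditions

$$p(z)=0,\qquad G(z)\succeq0,$$

with as many equations as unknowns, $\deg p_i\le4$, and $G$ a symmetric matrix polynomial of degree at most $2$. The matrix $G$ may be absent.

Let $M_d\subseteq\mathbb R[z]_{\le2d}$ be the cone of polynomials

$$\sum_jf_j^2+\sum_jv_j^TGv_j+\sum_i\lambda_ip_i,\qquad\deg f_j\le d,\quad\deg v_j\le d-1,\quad\deg\lambda_i\le2d-4.$$

A *pseudo-solution of order $d$* is a linear functional $E$ on $\mathbb R[z]_{\le2d}$ with $E(1)=1$ and $E\ge0$ on $M_d$. By the Cauchy–Schwarz inequality, $E(f^2)=0$ implies $E(fg)=0$ whenever $\deg f,\deg g\le d$.

A system *locks* $z^*$ if $p(z^*)=0$, $G(z^*)\succ0$, the Jacobian $p'(z^*)$ is nonsingular, and $E|z-z^*|^2=0$ for every pseudo-solution of order $3$.

A system *pins* $z^*$ if its unknowns, equations and diagonal blocks of $G$ can be divided into successive *stages* with two properties.

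- Each stage involves only its own unknowns and earlier ones.
- After the earlier unknowns are replaced by their values in $z^*$, each stage locks its own part of $z^*$.

**Lemma 9.** *If a system pins $z^*$, then $p'(z^*)$ is nonsingular, and $E|z-z^*|^2=0$ for every pseudo-solution of order $6$. In particular, $z^*$ is the only real solution.*

**Proof.** The Jacobian is block triangular. Suppose that $E(z_j-z_j^*)^2=0$ for all unknowns preceding some stage. By Cauchy–Schwarz, substituting their values does not change $E$ on polynomials of degree at most $6$. Hence $E$ restricts to a pseudo-solution of order $3$ of the substituted stage, and the induction continues. Evaluation at a real solution is a pseudo-solution, which gives the last assertion. □

We shall use repeatedly that, for multi-indices $\alpha,\beta$ and $\eta>0$,

$$\eta|\delta|^{2|\alpha|}+\eta^{-1}|\delta|^{2|\beta|}\pm2\delta^{\alpha+\beta}\quad\text{is a sum of squares in }\delta.\tag{7}$$

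**Lemma 10.** *Each of the following systems locks the indicated point.*

(i) *The equation $\alpha z=\beta$, with $\alpha\ne0$, locks $\beta/\alpha$.*

(ii) *The system $z^2=1$, $\alpha z\ge0$, with $\alpha\neq0$, locks $\operatorname{sign}\alpha$.*

(iii) *The system* (1), *with $X-\frac{\mu}{4k}I\succeq0$, locks the point of the central curve.*

(iv) *Let $F$ be a fixed map of degree at most three, with $F(u_0)=0$ and $F'(u_0)$ injective. Let $\hat u=u_0+O(\theta^2)$. For all small $\theta>0$, the system*

$$F'(\hat u)^TF(u)=0,\qquad\theta^2-|u-\hat u|^2\ge0$$

*locks $u_0$.*

**Proof.** Let $E$ be a pseudo-solution of order $3$.

(i) Multiply the equation by $z-\beta/\alpha$.

(ii) With $\sigma=\operatorname{sign}\alpha$, apply $E$ to the identity

$$(z-\sigma)^2+\sigma z(z-\sigma)^2=\sigma(z-\sigma)(z^2-1).$$

(iii) The Jacobian was treated above, and the inequality is strict by (2). Let $X_*,Y_*$ be the values at the solution, and put $\delta X=X-X_*$ and $Z=Y-Y_*$. The linear equations in (1) give $E(\delta X\bullet Z)=0$. We also have the identity

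$$\delta X+XZX_*=(XY-I)X_*.$$

Its inner product with $Z$ gives $E\operatorname{Tr}(X_*^{1/2}Z^TXZX_*^{1/2})=0$. Applying the matrix inequality to the columns of $ZX_*^{1/2}$, we obtain $E|Z|^2=0$. The inner product of the identity with $\delta X$, together with Cauchy–Schwarz, then gives $E|\delta X|^2=0$. This suffices because the $A_j$ are independent.

(iv) Put $H(u)=F'(\hat u)^TF(u)$ and $\delta=u-u_0$. Then $H(u_0)=0$, and $H'(u_0)$ tends to the nonsingular matrix $F'(u_0)^TF'(u_0)$. The inequality is strict at $u_0$ for small $\theta$. Write

$$\delta^TH'(u_0)^{-1}H(u)=|\delta|^2-g.$$

Here $g$ has only terms of degrees $3$ and $4$ in $\delta$, with coefficients bounded as $\theta\to0$. By (7), there is a constant $K$, independent of $\theta$, with

$$E|\delta|^2=E(g)\le\tfrac12E|\delta|^2+KE|\delta|^4.$$

Multiplying the identity

$$4\theta^2-|\delta|^2=2(\theta^2-|u-\hat u|^2)+2(\theta^2-|\hat u-u_0|^2)+|u-2\hat u+u_0|^2$$

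by $|\delta|^2$ gives $E|\delta|^4\le4\theta^2E|\delta|^2$. So $E|\delta|^2=0$ once $8K\theta^2<1$. □

An *answer* for an LMI $B(y)\succeq0$ is a pair $(y^*,\chi^*)$ of the following kind. If the LMI is feasible, then $B(y^*)\succeq0$ and $\chi^*=1$. Otherwise $y^*=0$ and $\chi^*=0$.

**Proposition 11.** *For each explicit LMI there is an explicit system that pins a point $z^*$ and has $2-|z|^2$ as a diagonal block of $G$. Its unknowns include $\rho,\tilde y,\tilde\chi$, where $\rho^*>0$ and $(\tilde y^*,\tilde\chi^*)/\rho^*$ is an answer for the LMI.*

**Proof.** Write $B(y)=B_0+\sum y_iB_i$. Let $L\subseteq\mathcal S_k$ be the image of the injective linear map

$$(y_0,y,t)\mapsto\Big(y_0B_0+\sum_iy_iB_i\Big)\oplus\operatorname{Diag}(y_0,\ t,\ t-y_1,\ t-y_2,\dots),$$

and let $A_1,\dots,A_r$ be its coefficient matrices. The LMI is feasible exactly when the positive semidefinite elements of $L$ of maximum rank have $y_0>0$.

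*Step 1: simulating computations.* Let $\theta>0$ be a parameter, and put $\mu=\theta^{2^{k^2+1}}$. By (3), an element $\alpha\in\mathbb F$ either is $O(\theta^2)$ or stays bounded away from zero. So, for small $\theta$, the number $\theta^2-\alpha^2$ is nonzero, and its sign answers the test "does $\alpha$ tend to $0$?"

Consider a polynomial time computation over $\mathbb F$ that uses arithmetic and these tests. Unroll it into a straight-line program in the usual way. Tests return bits, a branch on a bit $\beta$ becomes a selection $\beta\alpha_1+(1-\beta)\alpha_2$, and divisors in unused branches are replaced by $1$. The program depends only on the dimensions. By Lemma 10(i) and (ii), it can be written as a sequence of stages, which pin its computed values for all small $\theta$.

*Step 2: the system for small $\theta$.* Use the following stages, in this order.

1. Copy $\theta$ and the entries of the $A_j$ into unknowns, and compute $\mu$ by squaring.

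2. Determine $X(\mu)$ by the stage in Lemma 10(iii).

3. Carry out the elimination of Section 2.3, and compute $N(\mu)$ and the order of the positions. Levels are compared by testing quotients of the products $d_id_j$.

   Then find the pivots $\iota_i$. Form the matrix whose $j$th row lists the entries of $N(\mu)A_jN(\mu)^T$. A column is a pivot column of the limit matrix exactly when its Gram determinant with the earlier pivot columns does not tend to zero. Determinants have polynomial size straight-line programs [5].

   Let $T(\mu)$ be the inverse of the submatrix of pivot columns. Then $\hat u=(N(\mu),T(\mu))$ tends to $u_0$, so $\hat u=u_0+O(\theta^2)$. Compute the coefficients of the cubic map $F'(\hat u)^TF(u)$.

4. Determine $u_0$ exactly by the stage in Lemma 10(iv), which applies by Lemma 7. Its coefficients are earlier unknowns, so its equations have total degree at most $4$.

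5. Compute the coordinates $(y_0,y,t)$ of $X^\sharp$ from (6). By Lemma 8, $y_0$ has a positive limit if the LMI is feasible, and is zero otherwise. One test therefore gives $\chi$. Output $\chi$ and $\chi y/(y_0+1-\chi)$.

For all small $\theta$, this system pins a point that contains an answer.

*Step 3: fixing $\theta$.* The property just established is expressed by a short formula. Indeed, a pseudo-solution of order $3$ has polynomially many coordinates and is described by an LMI, and the conditions for the different stages are simply conjoined. By Lemma 5 we may take $\theta=\tau^{2^\kappa}$. We generate this value by initial squaring stages. The system is now explicit.

*Step 4: scaling.* The real solution is unique. So Lemma 5 gives $\kappa'$ such that $\tau^{2^{\kappa'}}$ times its norm is less than $1$. Prefix the stages

$$\rho_0=\tau,\qquad\rho_{j+1}=\rho_j^2\quad(0\le j<\kappa'),$$

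and write $\rho=\rho_{\kappa'}$. Replace each old unknown $z_j$ by $\tilde z_j/\rho$. Multiply the old equations by $\rho^4$ and the old inequalities by $\rho^2$.

The degree bounds persist, and each substituted stage is merely rescaled. The new solution has squared norm less than $2$. We may therefore append the block $2-|z|^2$, in all the new unknowns, to the last stage. □

### 2.5. Certificates of constant degree

**Theorem 12.** *Suppose that a system pins $z^*$ and that $2-|z|^2$ is a diagonal block of $G$. Then*

$$M_7=\{f\in\mathbb R[z]_{\le14}\mid f(z^*)\ge0\}.$$

**Proof.** Only the inclusion $\supseteq$ needs proof. Put $\delta=z-z^*$, and write $f\le_dg$ for $g-f\in M_d$. From

$$8-|\delta|^2=2(2-|z|^2)+2(2-|z^*|^2)+|z+z^*|^2$$

we get

$$|\delta|^{2j}\le_d8|\delta|^{2j-2}\qquad(1\le j\le d).\tag{8}$$

By (7) and (8), the constant $1$ is an interior point of $M_6$.

It follows that $|\delta|^2\le_6\varepsilon$ for every $\varepsilon>0$. Otherwise, separation gives a nonzero functional $E\ge0$ on $M_6$ with $E(\varepsilon-|\delta|^2)\le0$. It has $E(1)>0$, and after normalization it contradicts Lemma 9. Multiplying by $|\delta|^2$, we obtain $|\delta|^4\le_7\varepsilon|\delta|^2$.

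Next write $\delta^Tp'(z^*)^{-1}p(z)=|\delta|^2-g$, where $g$ has only terms of degrees $3$ to $5$ in $\delta$. By (7) and (8), there is a constant $K$, independent of $\varepsilon$, with

$$|\delta|^2\le_7g\le_7\tfrac12|\delta|^2+K(|\delta|^4+|\delta|^6)\le_7(\tfrac12+9K\varepsilon)|\delta|^2.$$

Taking $\varepsilon$ small gives $-|\delta|^2\in M_7$.

Now (7) and (8) give $\pm\delta^\gamma\in M_7$ for $2\le|\gamma|\le14$. Since $p'(z^*)^{-1}p(z)$ equals $\delta$ plus such terms, we also have $\pm\delta_i\in M_7$. Finally, $M_7$ contains the nonnegative constants. □

### 2.6. Selecting one certificate

We first show that a regular program can choose an interior point of a projected spectrahedron, even when the given description is degenerate.

**Lemma 13.** *Let $B(w,y)\succeq0$ be an explicit LMI whose projection $W$ onto the $w$-space has nonempty interior. There is an explicit regular marked program, with $w$ among its variables, whose optimal solution has $w\in\operatorname{Int}W$.*

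**Proof.** For parameters $t,\varepsilon>0$, consider the following strict inequalities in $w,s,\eta,\beta$ and vectors $y_{\pm i}$, where $e_i$ runs through the unit vectors of the $w$-space:

$$s>t,\qquad t\beta<1,\qquad0<\eta<\varepsilon,\qquad B(w\pm se_i,\,y_{\pm i})+\eta I\succ0.\tag{9}$$

Require also that all coordinates of $w,s,y_{\pm i}$ lie in $(-\beta,\beta)$.

For all small $t$, there are $w,s,\beta,y_{\pm i}$ that satisfy the bounds and have $B(w\pm se_i,y_{\pm i})\succeq0$. Fix such a $t=\tau^{2^\kappa}$ by Lemma 5. Then the inequalities are solvable for every $\varepsilon>0$.

For all small $\varepsilon$, every solution has $w\in\operatorname{Int}W$. Otherwise, boundedness gives a limit of solutions, as $\varepsilon\to0$, with $w\notin\operatorname{Int}W$, $s\ge t$ and $w\pm se_i\in W$ for all $i$. This contradicts the convexity of $W$. Fix such an $\varepsilon=\tau^{2^{\kappa'}}$ by Lemma 5.

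We now remove the constants $t$ and $\varepsilon$. For $\alpha>0$, the conditions $\nu>0$ and $\nu'>\alpha^{2^\kappa}\nu$ are equivalent to the existence of $\sigma_0,\dots,\sigma_\kappa$ with

$$\sigma_0>\alpha\nu,\qquad\begin{bmatrix}\nu&\sigma_j\\\sigma_j&\sigma_{j+1}\end{bmatrix}\succ0\quad(0\le j<\kappa),\qquad\nu'>\sigma_\kappa.$$

Apply this to the first three conditions of (9), with $(\alpha,\nu,\nu')$ equal to $(\tau,1,s)$, $(\tau,\beta,1)$ and $(1/\tau,\eta,1)$. In the last case use $\kappa'$, and write the first inequality as $\tau\sigma_0>\eta$.

The result is an explicit, solvable, strict LMI $C(\zeta)\succ0$, all of whose solutions have $w\in\operatorname{Int}W$. Every variable can be read off from the entries of $C(\zeta)$, so the affine map $C$ is injective.

Omitting the constant term of the objective, the required program is

$$\sup\left\{-\operatorname{Tr}C(\zeta)-\operatorname{Tr}Y\ \middle|\ \begin{bmatrix}C(\zeta)&I\\I&Y\end{bmatrix}\succeq0\right\}.$$

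Its constraint says that $C(\zeta)\succ0$ and $Y\succeq C(\zeta)^{-1}$. On the positive definite cone, $\operatorname{Tr}C+\operatorname{Tr}C^{-1}$ is strictly convex and has compact sublevel sets. So there is a unique optimum, say with $C(\zeta)=C_*$.

The program is strictly feasible, so its dual attains the same value. A dual feasible matrix has lower right block $I$. Complementarity then forces the optimal one to be

$$\begin{bmatrix}C_*^{-2}&-C_*^{-1}\\-C_*^{-1}&I\end{bmatrix}.$$

The ranks are complementary, and the first half of the indices is a marking. □

**Theorem 14** (Regular selection). *Let $B(y)\succeq0$ be an explicit LMI and $\varphi(y,\chi)$ an explicit affine function. There is an explicit regular marked program with value $\varphi(y^*,\chi^*)$, where $(y^*,\chi^*)$ is an answer for the LMI. This answer appears at fixed positions of the optimal dual matrix.*

**Proof.** Take the system of Proposition 11. Define the linear form $f=\rho\,\varphi(\tilde y/\rho,\tilde\chi/\rho)$, and put $v^*=f(z^*)/\rho^*=\varphi(y^*,\chi^*)$. Let $[z]_d$ be the vector of monomials of degree at most $d$, and set

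$$\mathbf M(z)=[z]_7[z]_7^T\oplus\big(G(z)\otimes[z]_6[z]_6^T\big),\qquad\Psi(\Gamma,\lambda)=\mathbf M\bullet\Gamma+\sum_i\lambda_ip_i.$$

Here $\Gamma$ is symmetric with the same two blocks as $\mathbf M$, and $\deg\lambda_i\le10$. Thus $M_7=\{\Psi(\Gamma,\lambda)\mid\Gamma\succeq0\}$.

Let $J$ consist of the indices of $\mathbf M$ that belong to nonconstant monomials. Define

$$\mathcal T=\{(\Gamma,\lambda)\mid\Gamma\,\mathbf M(z^*)=0\},\qquad\mathfrak m=\{g\in\mathbb R[z]_{\le14}\mid g(z^*)=0\}.$$

Since $G(z^*)\succ0$, the matrices $\Gamma$ occurring in $\mathcal T$ are freely parametrized by $\Gamma_{JJ}$. This submatrix is the Gram matrix with respect to the polynomials $z^\alpha-(z^*)^\alpha$, $\alpha\ne0$. Such a $\Gamma$ is positive semidefinite and strictly complementary to $\mathbf M(z^*)$ exactly when $\Gamma_{JJ}\succ0$.

*Step 1: free coordinates.* For each multi-index $\gamma$ with $2\le|\gamma|\le14$, choose one decomposition $\gamma=\alpha+\beta$ with $1\le|\alpha|,|\beta|\le7$. Call the entry $\{\alpha,\beta\}$ of the first block of $\Gamma$ *designated*. Let $\pi(\Gamma,\lambda)$ list the undesignated entries of the two blocks of $\Gamma_{JJ}$, one for each symmetric pair, and the nonconstant coefficients of the $\lambda_i$. Let $l$ be the length of this list. We claim that

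$$(\Psi,\pi):\mathcal T\to\mathfrak m\times\mathbb R^l\quad\text{is bijective.}\tag{10}$$

Once $\pi$ is fixed, the remaining coordinates of $\mathcal T$ are the designated entries and the constant terms of the $\lambda_i$. Up to factors of $2$, they multiply the polynomials

$$(z^\alpha-(z^*)^\alpha)(z^\beta-(z^*)^\beta)\qquad\text{and}\qquad p_i.$$

Those of the first kind have distinct leading monomials and vanish to second order at $z^*$. The $p_i$ have independent gradients at $z^*$. By counting, together they form a basis of $\mathfrak m$. This proves (10).

*Step 2: good values of these coordinates.* Let

$$W=\{\pi(\Gamma,\lambda)\mid\Gamma\succeq0,\ \Psi(\Gamma,\lambda)=f-v^*\rho\}.$$

Evaluation at $z^*$ shows that every pair in this definition lies in $\mathcal T$. By (10), the pair is determined by its image $w$, and depends affinely on $w$.

Some such pair has $\Gamma_{JJ}\succ0$. To see this, take $(\Gamma^1,0)\in\mathcal T$ with $\Gamma^1_{JJ}=I$. By Theorem 12, the polynomial $f-v^*\rho-\Psi(\Gamma^1,0)$ has a representation in $M_7$, and we add $\Gamma^1$ to it. Consequently $W$ has nonempty interior, and $\Gamma_{JJ}\succ0$ at every interior point.

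Although $v^*$ is not known, $W$ is the projection of an explicit LMI. Its variables are $w,\Gamma,\lambda,v$ and a linear functional $E$, and its constraints are

$$w=\pi(\Gamma,\lambda),\quad\Gamma\succeq0,\quad\Psi(\Gamma,\lambda)=f-v\rho,\quad E\ge0\text{ on }M_7,\quad E(\rho)=1,\quad E(f)=v.$$

Indeed, Theorem 12 forces $E(g)=g(z^*)/\rho^*$, and hence $v=v^*$.

Let $S_W$ be the program that Lemma 13 gives for this LMI, and let $w^*\in\operatorname{Int}W$ be its optimal $w$. By Proposition 4, $S_W\oplus S_W^\vee$ is regular and marked, with value $0$.

*Step 3: the program.* To $S_W\oplus S_W^\vee$ add the variables $\Gamma,\lambda,v$. Add $v$ to the objective, and impose

$$\Gamma\succeq0,\qquad\Psi(\Gamma,\lambda)+v\rho=f,\qquad\pi(\Gamma,\lambda)-w=0,\tag{11}$$

where $w$ is the variable of $S_W$.

Evaluation at $z^*$ gives $v\le v^*$. By Step 2, the value $v^*$ is attained with $w=w^*$. Any optimal solution must have $v=v^*$ and must be optimal in $S_W\oplus S_W^\vee$. So it is unique by (10). Its matrix $\Gamma^*$ satisfies $\Gamma^*_{JJ}\succ0$.

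Let $Z\succeq0$, $E$ and $\omega$ be the dual variables of the three constraints in (11). The dual equations belonging to $v,\Gamma,\lambda$ are

$$E(\rho)=1,\qquad E(\Psi(\Gamma,\lambda))+\omega^T\pi(\Gamma,\lambda)=Z\bullet\Gamma\quad\text{for all }\Gamma,\lambda.\tag{12}$$

When $\omega=0$, the other dual constraints are those of $S_W\oplus S_W^\vee$. So the optimal dual solution of that program, together with

$$\omega=0,\qquad E(g)=g(z^*)/\rho^*,\qquad Z=\mathbf M(z^*)/\rho^*,\tag{13}$$

is dual feasible with value $v^*$. It is strictly complementary to the primal optimum, and $Z$ contains $(y^*,\chi^*)$ in its first row.

It remains to prove dual uniqueness. Any dual optimum has $Z\Gamma^*=0$. Since $\Gamma^*_{JJ}\succ0$, this gives $Z\bullet\Gamma=0$ on all of $\mathcal T$. By (10) and (12), $\omega=0$ and $E$ vanishes on $\mathfrak m$. Now (12) forces (13). The remaining dual variables are then optimal for the dual of $S_W\oplus S_W^\vee$, so they are unique.

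The set $J$, together with the marking of $S_W\oplus S_W^\vee$, is a marking. □

### 2.7. Proof of the Regular Duality Theorem

Let $o_1$ be the objective of (ELSD). Write the maximization of $-o_1$ over the feasible set of (ELSD) in the form (P). Take its extended dual in turn, and call its objective $o_2$. Apply Theorem 14 four times, as follows.

| Program | LMI | $\varphi$ |
|---|---|---|
| $S_0$ | the constraints of both extended duals, and $o_1+o_2=0$ | $o_1$ |
| $S_1$ | the LMI of $S_0$, with $Q(x)\succeq0$ and $c^Tx=o_1$ | $0$ |
| $S_2$ | $Q(x)\succeq0$, with the LMI stating that (ELSD) is infeasible | $2\chi-1$ |
| $S_3$ | $Q(x)\succeq0$ | $1-2\chi$ |

All four programs are regular, whatever the status of (P).

Suppose val(P) is finite. Proposition 2, used twice, shows that the minima of $o_1$ and $o_2$ are attained and equal $\operatorname{val}(\mathrm P)$ and $-\operatorname{val}(\mathrm P)$. So the first LMI is feasible, and each of its solutions is optimal for (ELSD). Hence $\operatorname{val}(S_0)=\operatorname{val}(\mathrm P)$. The second LMI is then feasible exactly when (P) attains its optimum, and its solutions give optimal points $x$.

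In all cases, $S_2$ has value $1$ if (P) is feasible and unbounded, and $-1$ otherwise. Likewise $S_3$ has value $1$ if (P) is infeasible, and $-1$ otherwise.

Define (RP) by merging the block program

$$S_0\oplus S_1\oplus S_2^+\oplus(S_3^+)^\vee$$

along the index set supplied by Proposition 4. It is explicit. There are three cases.

*Case 1:* val(P) *is finite.* The four summands are regular, with values $\operatorname{val}(\mathrm P)$, $0$, $-1$ and $1$. Proposition 4 gives (i) and (ii). The answers contained in the optimal dual matrices of $S_0$ and $S_1$ give (iii).

*Case 2:* (P) *is unbounded.* The program $S_2^+$ is feasible and has an improving ray, and the other summands are regular. So (RP) is feasible and has an improving ray, and (RD) is infeasible. Both values are $+\infty$.

*Case 3:* (P) *is infeasible.* The dual of the last summand is $S_3^+$, up to signs. It is feasible and has an improving ray, and the other summands are regular. So (RD) is feasible and has an improving ray, and (RP) is infeasible. Both values are $-\infty$. □

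## 3. Related characterizations

### 3.1. A regular theorem of the alternative

**Theorem 15.** *Assume* (A) *or* (B).

(i) *There is an explicit program with a single block that is regular for every such instance. Its value is $-1$ if $Q(x)\succeq0$ is feasible, and $1$ otherwise.*

(ii) *The inequality $Q(x)\succeq0$ is infeasible exactly when* (RD) *has an improving ray, that is, when the classical Farkas system of* (RP) *is solvable.*

**Proof.** For (i), merge $S_3$. In (ii), one direction is Theorem 3(iv). Conversely, a ray of (RD) makes (RP) infeasible, and then (P) is infeasible by Theorem 3(i). □

### 3.2. Implicit representation of solutions

Ramana [19, Section 4.2] suggests representing solutions of SDPs implicitly, as unique solutions of small polynomial systems. The optimality conditions of (RP) provide such a system directly from the data, and its solution is nonsingular.

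**Corollary 16.** *Assume* (A) *or* (B), *and let* val(P) *be finite. Write* (RP) *in the notation of* (S). *The square quadratic system*

$$Ax=b,\qquad Q^*(U)+A^T\omega=c,\qquad Q(x)U+UQ(x)=0$$

*has exactly one solution with $Q(x)\succeq0$ and $U\succeq0$. Its Jacobian there is nonsingular.*

**Proof.** The first assertion is Theorem 3(ii). For the second we recall the standard argument (see [2]). In a common eigenbasis, $Q(x^*)=\operatorname{Diag}(\alpha)\oplus0$ and $U^*=0\oplus\operatorname{Diag}(\beta)$, with $\alpha,\beta>0$.

For a kernel vector of the Jacobian, the first diagonal block of $dU$ and the second diagonal block of $dQ$ vanish. In the off-diagonal block, $\alpha_i\,dU_{ij}+\beta_j\,dQ_{ij}=0$. The linear equations give $dQ\bullet dU=0$, so both off-diagonal blocks vanish. A small step along the kernel vector therefore preserves feasibility and complementarity. By uniqueness, the vector is zero. □

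## 4. On the complexity of the dual

Under (A), Theorem 3 is a polynomial time transformation in the Turing model. It sends every rational SDP of finite value to a single regular rational SDP with the same value. So any question about exact finite optimal values, such as comparison with a rational number, is as hard for regular programs as it is in general.

By Theorem 15(i), semidefinite feasibility also reduces to approximating the value of a regular program with error less than $1$. This does not conflict with the known approximation algorithms. Their running times depend on bounds for the solutions, and our solutions may have doubly exponential entries.

The coefficients of (ELSD) are given by one affine formula for all data of given dimensions. This is impossible for a regular dual.

**Proposition 17.** *Already for $m=1$ and $n=2$, there is no program of fixed shape, with coefficients continuous in $a$, that is regular and has value* val(P) *for every rational instance of finite value.*

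**Proof.** In a regular program, uniqueness of $\omega^*$ makes $A$ surjective. Uniqueness of $x^*$ makes the map $(U,\omega)\mapsto Q^*(U)+A^T\omega$ surjective. So every strictly feasible primal or dual point can be continued under small changes of the coefficients. By Proposition 4(ii), there are such points with values arbitrarily close to the optimum. Weak duality now shows that the optimal value is continuous at a regular program.

However, $\sup\{x\mid\alpha x\le0,\ x\le1\}$ equals $1$ at $\alpha=0$ and equals $0$ for every $\alpha>0$. □

## 5. Concluding remarks

Theorem 3 removes duality gaps, nonattainment, failure of Slater's condition, nonuniqueness and failure of strict complementarity together. It does so exactly and at polynomial cost. It gives no quantitative control of conditioning, and so it does not place semidefinite feasibility in NP.

Two questions remain. First, our dual is far larger than (ELSD), since it uses polynomials of degree 14 in the unknowns of a large system. It would be useful to know how small a regular exact dual can be.

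Second, Proposition 17 excludes a single continuous formula that yields a regular dual for all real data. It does not exclude such a formula that yields attainment and strict complementarity alone, as the ordinary dual does in linear programming. We do not know whether one exists with polynomial size.
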